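# Linear convergence of nonmonotone forward-backward splitting for control problems with bang-bang solutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study forward-backward splitting (FBS) with Barzilai–Borwein steps and a nonmonotone linesearch for box-constrained and sparse optimal control problems. Without a Tikhonov term, bang-bang solutions lack quadratic growth in $L^2$, and the known rates for FBS are sublinear. We prove that the method converges R-linearly once the customary bound on the step length is removed. The result applies to nonconvex problems governed by semilinear elliptic and parabolic equations, at every solution with transversal switching and quadratic growth in the state. With bounded step lengths and an $H^1$ starting point, the objective error on the same problems is of exact order $k^{-2}$. For convex problems, linear convergence is global and uniform in the Tikhonov parameter. For piecewise constant controls in the elliptic case, it is also uniform in the mesh size $h$, down to accuracy $O(h^2)$.

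## 1 Introduction

Let $(X,\mu)$ be a finite measure space and $H=L^2(X)$. This paper deals with the problem

$$\min_{u\in H}\ \Psi(u):=\mathcal F(u)+\mathcal R(u),\qquad \mathcal R(u)=\int_X g(u)\,d\mu, \tag{O}$$

where $\mathcal F$ is smooth, possibly nonconvex, and $g$ is convex. In the main application, $\mathcal F$ is a tracking functional for a partial differential equation (PDE), and

$$g(t)=\tfrac\sigma2t^2+\lambda|t|\ \text{ on }[u_a,u_b],\qquad g(t)=\infty\ \text{ elsewhere}, \tag{1}$$

with $\sigma,\lambda\ge0$ and $u_a<0<u_b$. Forward-backward splitting (FBS) is the iteration

$$u_{k+1}=\operatorname{Prox}_{\mathcal R/\alpha_k}\big(u_k-\alpha_k^{-1}\nabla\mathcal F(u_k)\big).$$

A popular way to choose the step length $1/\alpha_k$ is to start from a Barzilai–Borwein (BB) quotient [2] and apply the nonmonotone linesearch of [12]; see [5, 14, 21]. These methods impose a safeguard $\alpha_k\ge\alpha_{\inf}>0$.

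Azmi and Bernreuther [1] analysed this approach in Hilbert spaces. They obtained R-linear convergence under convexity and quadratic growth in $H$. Their parabolic test problem is semilinear and has $\sigma=0$, so only their $O(k^{-1/2})$ bound on the gradient mapping applies to it. Nevertheless, their BB variants solve it with 221 to 784 gradient evaluations, while a fixed step needs 515044. They note that their estimates fall far short of the observed speed.

Quadratic growth in $H$ cannot account for such behaviour. For $\sigma=0$, the optimal control typically jumps between the values $u_a,0,u_b$ across switching surfaces. Changing it in a layer of width $\varepsilon$ around these surfaces costs $O(\varepsilon^2)$, whereas the squared $L^2$ distance is of order $\varepsilon$. Thus the growth is quartic. The classical rate for gradient projection under quartic growth is $O(k^{-2})$ [11], and Preininger and Vuong [18] proved a sharp sublinear rate for bang-bang problems. The theory of BB steps for quadratics gives no explanation either, since their worst-case rate is governed by the condition number [22].

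We show that a different mechanism produces linear convergence. The iterates agree exactly with the solution outside a thin layer. On functions supported in a layer of width $\varepsilon$, the curvature of $\mathcal F$ is only $O(\varepsilon)$. Hence steps of length comparable to $1/\varepsilon$ are accepted, and they reduce an error of size $\varepsilon^2$ by a fixed factor. The BB quotient detects this curvature, so the step lengths grow geometrically until the safeguard stops them.

The closest linear rates concern another algorithm, the conditional gradient method for convex problems; see Dunn [10] and Kunisch and Walter [15]. From that theory we borrow the gap functional and the use of a weaker norm to measure smoothness. Implicit proximal methods can also use growing parameters [13, 17], but each of their iterations solves a regularized control problem. For smooth unconstrained problems with quartic growth, occasional long Polyak steps give nearly linear convergence [8]. To our knowledge, no linear rate has been proved for FBS on bang-bang problems, even for convex $\mathcal F$.

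### Contribution

(i) Under a nondegeneracy assumption that admits bang-bang solutions, nonmonotone FBS without the safeguard reaches accuracy $\varepsilon$ in $O(\log(1/\varepsilon))$ iterations (Theorems 1 and 2). This covers the long BB rule, the alternating BB rule, and the gradient-mapping rule BB1b introduced in [1]. No problem constant needs to be known.

(ii) For convex $\mathcal F$, the bound is uniform in $\sigma\in[0,1]$. Under an $L^1$–$L^\infty$ smoothness condition, it is also uniform in the mesh size, down to accuracy $O(h^2)$ (Theorem 3).

(iii) For the semilinear model problems of [1] with $\sigma=0$, the assumption follows from transversal switching and quadratic growth in the state. No convexity is needed (Theorem 4).

(iv) On these problems, every positive safeguard forces the exact order $k^{-2}$ from $H^1$ starting points, whatever the trial steps are (Theorem 5).

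### Outline of the paper

Section 2 states the algorithm and the assumptions. Section 3 contains the convergence analysis, and Section 4 applies it to PDE-constrained problems. Two longer proofs are given in Appendix A.

### Notation

The scalar product and norm of $H$ are $(\cdot,\cdot)$ and $\|\cdot\|$. Pointwise statements hold almost everywhere. We write $1_Z$ for the characteristic function of $Z$, and $t_+=\max\{t,0\}$. For a normed space $V\subset H$, we set

$$|v|_*:=\sup_{\|\varphi\|_V\le1}(\varphi,v),\qquad \mu_V(Z):=\sup_{\|\varphi\|_V\le1}\int_Z\varphi^2\,d\mu .$$

The set function $\mu_V$ is monotone and subadditive, and

$$|v1_Z|_*^2\le\mu_V(Z)\|v\|^2. \tag{2}$$

For $V=L^\infty(X)$, we have $|v|_*=\|v\|_{L^1}$ and $\mu_V=\mu$.

## 2 Problem formulation and algorithm

**Assumption 1.** The following hold with constants $K\ge1$ and $\sigma\ge0$.

- **A1:** The function $g$ is convex and lower semicontinuous, with domain $[u_a,u_b]$ of length $D\in(0,\infty)$. Moreover, $g(t)-\sigma t^2/2$ is convex.
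- **A2:** The space $V$ contains the constants, $\|1\|_V\le K$, and $\|\varphi\|\le K\|\varphi\|_V$ for $\varphi\in V$.
- **A3:** The function $\mathcal F$ is differentiable along segments in $U:=\{u_a\le u\le u_b\}$, with a gradient $\nabla\mathcal F(u)\in H$. It satisfies $\|\nabla\mathcal F(u)-\nabla\mathcal F(v)\|_V\le K|u-v|_*$ on $U$.

In particular, $\Psi$ is bounded and continuous on $U$, and

$$|\mathcal F(v)-\mathcal F(u)-(\nabla\mathcal F(u),v-u)|\le\tfrac K2|v-u|_*^2. \tag{3}$$

For $u,v\in U$ and $\alpha>0$, define

$$\mathcal T_\alpha(u):=\operatorname{Prox}_{\mathcal R/\alpha}(u-\alpha^{-1}\nabla\mathcal F(u)),\qquad \mathcal G_\alpha(u):=\alpha(u-\mathcal T_\alpha(u)),$$

$$\ell_u(v):=(\nabla\mathcal F(u),u-v)+\mathcal R(u)-\mathcal R(v),$$

$$\Delta_\alpha(u):=\ell_u(\mathcal T_\alpha(u)),\qquad \operatorname{gap}(u):=\sup_{v\in U}\ell_u(v).$$

A point $u$ is *stationary* if $-\nabla\mathcal F(u)\in\partial\mathcal R(u)$, or equivalently if $\operatorname{gap}(u)=0$. The point $\mathcal T_\alpha(u)$ maximizes the strongly concave function $\ell_u-\frac\alpha2\|\cdot-u\|^2$. With $d=\mathcal T_\alpha(u)-u$, this and (3) give

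$$\Delta_\alpha(u)\ge\alpha\|d\|^2,\qquad \Delta_\alpha(u)\ge t\ell_u(v)-\tfrac{\alpha t^2}2\|v-u\|^2\quad(v\in U,\ 0\le t\le1), \tag{4}$$

$$\Psi(\mathcal T_\alpha(u))\le\Psi(u)-\Delta_\alpha(u)+\tfrac K2|d|_*^2. \tag{5}$$

**Algorithm 1.** Choose $\delta\in(0,1)$, $\eta>1$, $m\in\mathbb N_0$, $0\le\alpha_{\inf}<\alpha_{\sup}$, and $u_0\in U$. For $k=0,1,\dots$, while $u_k$ is not stationary:

1. Choose a positive trial value $\alpha_{\mathrm{int},k}\in[\alpha_{\inf},\alpha_{\sup}]$.
2. Set $\alpha_k=\eta^{i_k}\alpha_{\mathrm{int},k}$, with the least $i_k\in\mathbb N_0$ such that
$$\Psi(\mathcal T_{\alpha_k}(u_k))\le\max_{0\le j\le\min\{k,m\}}\Psi(u_{k-j})-\delta\Delta_{\alpha_k}(u_k). \tag{6}$$
3. Set $u_{k+1}=\mathcal T_{\alpha_k}(u_k)$.

This differs from the algorithm of [1] in two respects. First, $\alpha_{\inf}=0$ is allowed. Second, (6) uses $\Delta_\alpha$, as the Armijo rules of [4, 5] do, whereas [1] uses the smaller quantity $\alpha\|d\|^2$. The latter degenerates as $\alpha\to0$. Every step accepted here also passes the test of [1].

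By (4) and (5), the linesearch terminates, and

$$\alpha_k\le\bar\alpha:=\max\{\alpha_{\sup},\eta K^3/(2-2\delta)\}.$$

We assume throughout that the sequence is infinite, since otherwise an exact stationary point has been found.

With $d=u_k-u_{k-1}$, the two long BB quotients of [1] are

$$\alpha_k^{\mathrm{BB1a}}=\frac{(d,\nabla\mathcal F(u_k)-\nabla\mathcal F(u_{k-1}))}{\|d\|^2},\qquad \alpha_k^{\mathrm{BB1b}}=\frac{(d,\mathcal G_{\alpha_{k-1}}(u_k)-\mathcal G_{\alpha_{k-1}}(u_{k-1}))}{\|d\|^2}.$$

We consider two classes of trial values.

- **S1:** For some $n_0\in\mathbb N$ and all positive multiples $k$ of $n_0$, we have $\alpha_{\mathrm{int},k}\le\max\{\alpha_{\inf},\alpha_k^{\mathrm{BB1a}},\alpha_{k-n_0}/2\}$.
- **S2:** For all $k\ge1$, we have $\alpha_{\mathrm{int},k}\le\max\{\alpha_{\inf},\alpha_k^{\mathrm{BB1b}},\alpha_{k-1}/2\}$. Here we set $n_0=1$.

The last entry of each maximum provides a fallback when the quotient is not positive. Class S1 contains the long BB rule, its alternation with the short BB rule (ABBa in [1]), and the rule that simply halves the previous value, as in [16].

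Now fix a stationary point $u^*$ and put $p^*:=\nabla\mathcal F(u^*)$. Define

$$q(u):=\nabla\mathcal F(u)-p^*,\qquad \mathcal E(u):=\Psi(u)-\Psi(u^*),$$

$$b(x,t):=g(t)-g(u^*(x))+p^*(x)(t-u^*(x)),\qquad B(u):=\int_Xb(x,u(x))\,d\mu .$$

The *margin* of $u^*$ is

$$\omega(x):=\operatorname{dist}\big(-p^*(x),\ \mathbb R\setminus\partial g(u^*(x))\big).$$

For (1) with $\sigma=0$, it equals $\big||p^*|-\lambda\big|$. In general,

$$b(x,t)\ge\omega(x)|t-u^*(x)|+\tfrac\sigma2|t-u^*(x)|^2. \tag{7}$$

**Assumption 2.** There are $\rho\ge0$, $\gamma\in(0,1]$, and $M_*\in(0,\infty]$ such that:

- **N1:** $\mu_V(\{\omega\le|\varphi|\})\le K(\sigma+\rho+\|\varphi\|_V)$ for all $\varphi\in V$.
- **N2:** $\mathcal E(u)\ge\gamma B(u)$ and $\operatorname{gap}(u)\ge\gamma\mathcal E(u)$ for all $u\in U$ with $B(u)\le M_*$.

The parameter $\rho$ is needed only for discretized problems. For $V=L^\infty$ and $\sigma=\rho=0$, condition N1 is the standard structural assumption $\mu(\{\omega\le\varepsilon\})\le K\varepsilon$ of bang-bang theory [9, 20]. Other spaces $V$ are needed for parabolic problems. If $\mathcal F$ is convex, N2 holds automatically with $\gamma=1$ and $M_*=\infty$.

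## 3 Convergence and complexity analysis

Assumptions 1 and 2 are in force in Sections 3.1 and 3.2. There and in Appendix A.1, the constants $c,C>0$, with or without subscripts, depend only on $K,D,\gamma,\delta,\eta,m,n_0$. To an error level $M>0$ we associate the curvature scale

$$s=s(M):=\sigma+\sqrt M.$$

Multiplying $M$ by a constant changes $s$ by at most a constant factor. If $M\ge\rho^2$, then $\sigma+\rho\le s$.

### 3.1 Estimates for a single step

Let $u\in U$ and $\alpha>0$. Write $u^+=\mathcal T_\alpha(u)$, $d=u^+-u$, $q=q(u)$, and $\Delta=\Delta_\alpha(u)$. Then

$$-\alpha d(x)\in\partial b(x,u^+(x))+q(x),\qquad \ell_u(v)=B(u)-B(v)+(q,u-v). \tag{8}$$

**Lemma 1.** On the set $\{\omega>2|q|\}$, the value $u^+$ lies between $u^*$ and $u$, and either $u^+=u^*$ or $\alpha|d|\ge\omega/2$. Moreover,

$$\int_{\{\omega>2|q|\}}\omega|d|\,d\mu\le2\Delta.$$

*Proof.* Fix $x$ in this set. By (7), every subgradient of $t\mapsto b(x,t)+q(x)t$ at $t\ne u^*(x)$ has the sign of $t-u^*(x)$ and modulus at least $\omega(x)/2$. With (8), this proves the first claim. It also shows that this function decreases by at least $\omega|d|/2$ from $u$ to $u^+$. That decrease is the integrand of $\Delta$, which is nonnegative on all of $X$ by (8). ∎

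**Lemma 2.** Let $M>0$ and $M\ge\rho^2$.

(i) If $|v|\le D$ and $\beta:=\int\omega|v|\,d\mu\le M$, then

$$|v|_*^2\le C\big(\Lambda s\|v\|^2+\Lambda^{-2/3}\beta\big)\qquad\text{for all }\Lambda\ge1.$$

(ii) If $B(u)\le M$, then $\|u-u^*\|^2\le CM/s$, $\ |u-u^*|_*^2\le CM$, $\ \|q(u)\|_V\le C\sqrt M$, and $\mathcal E(u)\le CM$.

*Proof.* (i) Applying N1 to a constant gives $\mu_V(\{\omega\le\Lambda s\})\le C\Lambda s$. So (2) handles the part of $v$ on this set. For the other part, we may assume $\beta>0$. Let $\|\varphi\|_V\le1$ and $t>0$. Where $\omega>t|\varphi|$, we have $|\varphi v|\le\omega|v|/t$. Where $\Lambda s<\omega\le t|\varphi|$, we have $|\varphi v|\le Dt\varphi^2/(\Lambda s)$. Hence N1 yields

$$\int_{\{\omega>\Lambda s\}}|\varphi v|\,d\mu\le\frac\beta t+\frac{DKt(s+t)}{\Lambda s}.$$

For $t=\Lambda^{1/3}\sqrt\beta\le\Lambda^{1/3}s$, the right-hand side is at most $C\Lambda^{-1/3}\sqrt\beta$.

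(ii) Put $w=u-u^*$. If $\sigma\ge\sqrt M$, then (7) gives $\|w\|^2\le2M/\sigma\le4M/s$. Otherwise $s^2\le4M$, and since $\mu\le K^2\mu_V$,

$$\|w\|^2\le D^2\mu(\{\omega\le s\})+DM/s\le Cs+DM/s\le CM/s.$$

The second bound now follows from (i) with $\Lambda=1$. The last two follow from A3 and (3). ∎

The next lemma shows that $s$ takes the place of the Lipschitz constant of $\nabla\mathcal F$.

**Lemma 3.** Let $M>0$, $M\ge\rho^2$, and $B(u)\le M/\gamma$. There are constants $C_1,C_2\ge1$ with the following properties.

(i) If $v\in U$ and $\ell_u(v)\ge0$, then $B(v)+\ell_u(v)\le C_1M$ and $\|v-u\|^2\le CM/s$. This applies to $v=u^+$ for every $\alpha>0$.

(ii) For all $\Lambda\ge1$, we have $|d|_*^2\le C(\Lambda s\|d\|^2+\Lambda^{-2/3}\Delta)$.

(iii) If $\alpha\ge C_2s$, then $\Psi(u^+)\le\Psi(u)-\delta\Delta$.

*Proof.* (i) Let $M'=\max\{M/\gamma,B(v)\}$. By (8) and Lemma 2(ii),

$$B(v)+\ell_u(v)=B(u)+(q,u-v)\le M/\gamma+C\sqrt{MM'}.$$

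Thus $M'\le CM$. This gives the first bound, and Lemma 2(ii) gives the second.

(ii) The set $Z=\{\omega\le2|q|\}$ satisfies $\mu_V(Z)\le Cs$. Apply (2) to $d1_Z$. Apply Lemma 2(i) to $d1_{X\setminus Z}$, for which $\beta\le2\Delta\le2C_1M$ by Lemma 1.

(iii) By (ii) and (4), we have $|d|_*^2\le C(\Lambda s/\alpha+\Lambda^{-2/3})\Delta$. Choose first $\Lambda$ and then $C_2$ so large that $\frac K2|d|_*^2\le(1-\delta)\Delta$. Now use (5). ∎

### 3.2 Linear convergence

Write $\mathcal E_k=\mathcal E(u_k)$, $q_k=q(u_k)$, and $W_k=\max_{0\le j\le\min\{k,m\}}\mathcal E_{k-j}$. By (6), the sequence $W_k$ is nonincreasing.

We say that iteration $k$ is *at level* $M$ if $B(u_k)\le M_*$ and $W_k\le M$. A level $M>0$ is *admissible* if $C_*\rho^2\le M\le M_*/C_*$. The constant $C_*$ is fixed in the next proof.

**Lemma 4.** There is $c_1\in(0,1/4]$ such that the following holds for arbitrary trial values. Let iteration $k$ be at an admissible level $M$.

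(i) Every iteration $j\ge k$ is at level $M$ and satisfies $B(u_j)\le M/\gamma$ and $\alpha_j\le\max\{\alpha_{\mathrm{int},j},\eta C_2s\}$.

(ii) Let $\Lambda\ge C_2$ and $\theta=1-c_1/\Lambda$. If $\alpha_k\le\Lambda s$ or $\mathcal E_{k+1}\le\theta M$, then iteration $k+m+1$ is at level $\theta M$.

*Proof.* (i) Take $C_*\ge C_1$. By N2, we have $B(u_k)\le M/\gamma$. Lemma 3(i) then gives $B(u_{k+1})\le C_1M\le M_*$, and we proceed by induction. The bound on $\alpha_j$ follows from Lemma 3(iii).

(ii) We first show that, for $j\ge k$,

$$\alpha_j\le\Lambda s\quad\Longrightarrow\quad\mathcal E_{j+1}\le\theta M. \tag{9}$$

Suppose that $\mathcal E_j\le c_0M$, and take $C_*\ge1/c_0$. Lemmas 3(i) and 2(ii), used with $c_0M$ in place of $M$, give $\mathcal E_{j+1}\le Cc_0M$. We fix $c_0$ so that this is at most $M/2$.

If instead $\mathcal E_j>c_0M$, then N2 provides $v\in U$ with $\ell_{u_j}(v)\ge\gamma c_0M$. By (4) and Lemma 3(i),

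$$\Delta_{\alpha_j}(u_j)\ge\max_{0\le t\le1}(\gamma c_0t-C\Lambda t^2)M\ge cM/\Lambda .$$

Thus (6) gives (9), for small enough $c_1$.

When $\alpha_j>\Lambda s$, Lemma 3(iii) gives $\mathcal E_{j+1}\le\mathcal E_j$. Together with (9), this shows that $\mathcal E_j\le\theta M$ for all $j>k$. ∎

So one step of length comparable to $1/s$ lowers the level permanently, despite the nonmonotone test. It remains to show that the BB quotients produce such steps.

**Lemma 5.** Let iteration $j$ be at an admissible level $M$, and let $k\ge j+2$. With $\tau=\sum_{i=j}^{k-2}\alpha_i^{-1}$,

$$\max\{\alpha_k^{\mathrm{BB1a}},\ \alpha_k^{\mathrm{BB1b}}-\alpha_{k-1}\}\le C\big((k-j)s+\tau^{-1}\big).$$

*Proof.* Put

$$Z=\{\omega\le2D/\tau\}\cup\bigcup_{i=j}^{k-1}\{\omega\le2|q_i|\}.$$

By N1 and Lemma 2(ii), we have $\mu_V(Z)\le C((k-j)s+\tau^{-1})$. Outside $Z$, Lemma 1 gives $|u_{k-1}-u^*|\le(D-\omega\tau/2)_+=0$, and then also $u_k=u^*$. Hence $d=u_k-u_{k-1}$ vanishes outside $Z$.

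Let $r=q_k-q_{k-1}$. For every measurable $\vartheta$ with values in $[0,1]$, A3 and (2) imply

$$(\vartheta d,r)\le K|\vartheta d|_*|d|_*\le K\mu_V(Z)\|d\|^2. \tag{10}$$

Taking $\vartheta=1$ proves the claim for BB1a.

Now put $\alpha=\alpha_{k-1}$ and $e=\mathcal T_\alpha(u_k)-u_k$. A scalar proximal map is nondecreasing and $1$-Lipschitz, and $u_k=\mathcal T_\alpha(u_{k-1})$. Therefore, for some such $\vartheta$,

$$e=\vartheta\,(d-r/\alpha),\qquad \alpha_k^{\mathrm{BB1b}}=\alpha-\alpha(d,e)/\|d\|^2. \tag{11}$$

Since $-\alpha(d,e)\le(\vartheta d,r)$, estimate (10) proves the claim for BB1b. ∎

**Theorem 1.** Let Assumptions 1 and 2 hold, and let the trial values satisfy S1 or S2. Suppose that iteration $\bar k$ is at a level $M_0\le M_*/C_*$. Let $0<\varepsilon\le M_0$ satisfy

$$\varepsilon\ge C_*\rho^2\qquad\text{and}\qquad\sigma+\sqrt\varepsilon\ge\alpha_{\inf}.$$

Then $0\le\mathcal E_k\le\varepsilon$ and $\|u_k-u^*\|^4+|u_k-u^*|_*^2\le C\varepsilon$ for all

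$$k\ge\bar k+C\Big(1+\log\Big(1+\frac{\bar\alpha}{s(M_0)}\Big)+\log\frac{M_0}\varepsilon\Big). \tag{12}$$

In particular, if $\rho=0$ and $\alpha_{\inf}\le\sigma$, then the values and the iterates converge R-linearly. The convergence factor depends only on $K,D,\gamma,\delta,\eta,m,n_0$.

*Proof.* We treat S1 here and S2 in Appendix A.1. By Lemmas 4(i) and 2(ii), it suffices to reach level $\varepsilon$ within the bound (12). Every $M\in[\varepsilon,M_0]$ is admissible and satisfies $s(M)\ge\alpha_{\inf}$.

Set $a_n=\alpha_{nn_0}$ and $A_n=\max\{a_{n-1},\dots,a_{n-N-1}\}$, with $N$ to be chosen. Suppose that iteration $j=(n-N-1)n_0$ is at a level $M\in[\varepsilon,M_0]$. Apply Lemma 5 with $k=nn_0$. The sum $\tau$ contains the reciprocals of $a_{n-2},\dots,a_{n-N-1}$, so $\tau\ge N/A_n$. Hence

$$\alpha_k^{\mathrm{BB1a}}\le C(N+1)n_0s+CA_n/N.$$

Fix $N$ so that the last term is at most $A_n/2$. By S1 and Lemma 4(i), we get $a_n\le C_3s+A_n/2$ with some $C_3\ge C_2$. For $\Lambda=4C_3$, it follows that

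$$a_n\le\max\{\Lambda s(M),\tfrac34A_n\}. \tag{13}$$

Let $\theta=1-c_1/\Lambda$, $M_i=\theta^iM_0$, and $s_i=s(M_i)$. Note that $s_{i+1}\ge\frac34s_i$. As long as $M_i\ge\varepsilon$, we construct indices $k_i$ such that

$$\text{iteration }k_i\text{ is at level }M_i,\qquad a_n\le\Lambda s_i\ \text{ whenever }nn_0\ge k_i. \tag{14}$$

Since $a_n\le\bar\alpha$, repeated use of (13) with $M=M_0$ yields such an index $k_0\le\bar k+C(1+\log(1+\bar\alpha/s_0))$.

Suppose that (14) holds for $i$. By Lemma 4(ii), iteration $k'=k_i+n_0+m+1$ is at level $M_{i+1}$. If $M_{i+1}<\varepsilon$, we stop. Otherwise, for $(n-N-1)n_0\ge k'$, estimate (13) gives

$$a_n\le\max\{\Lambda s_{i+1},\tfrac34\Lambda s_i\}=\Lambda s_{i+1}.$$

So we may take $k_{i+1}=k'+(N+1)n_0$. Each reduction of the level by the factor $\theta$ thus takes a bounded number of iterations, which proves (12). ∎

*Remark 1.* One may also require $\alpha_{\mathrm{int},k}\ge\alpha_{k-n_0}/\eta'$ with a large fixed $\eta'$. This is compatible with S1 and S2. Then $i_k\le\log_\eta(\eta'\alpha_k/\alpha_{k-n_0})$, and the sum of these bounds telescopes. Hence the number of function evaluations is also $O(\log(1/\varepsilon))$.

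### 3.3 Global convergence

**Theorem 2.** Let Assumption 1 and either S1 or S2 hold, and let $\alpha_{\inf}\le\sigma$.

(i) Suppose that $\mathcal F$ is convex on $U$ and that a minimizer $u^*$ satisfies N1 with $\rho=0$. Then the values and iterates converge R-linearly to $\Psi(u^*)$ and $u^*$, for every $u_0\in U$.

(ii) Let $u^*$ satisfy Assumption 2 with $\rho=0$. The same convergence holds if $u_0$ is sufficiently close to $u^*$, or if $u^*$ is a strong cluster point of the iterates.

(iii) Let $\nabla\mathcal F$ be weak-to-strong sequentially continuous on $U$. Then $\operatorname{gap}(u_k)\to0$ along a subsequence. Every weak cluster point of this subsequence is stationary. If one of them satisfies Assumption 2 with $\rho=0$, the whole sequence converges R-linearly to it.

*Proof.* (i) Apply Theorem 1 with $M_*=\infty$, $\bar k=0$, and $M_0=\max\{1,\mathcal E_0\}$.

(ii) The functions $B$ and $\mathcal E$ are continuous on $U$, which settles the case of $u_0$ close to $u^*$. If $u_{k_i}\to u^*$, then $B(u_{k_i})\to0$. By Lemma 3(i), we get $B(u_{k_i+j})\to0$ for $j=0,\dots,m$. By Lemma 2(ii), iteration $k_i+m$ is at an admissible level for large $i$. Thus Theorem 1 applies.

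(iii) We have $\liminf\Delta_{\alpha_k}(u_k)=0$, since otherwise (6) would force $\Psi(u_k)\to-\infty$. By (4),

$$\operatorname{gap}(u_k)\le\Delta_{\alpha_k}(u_k)/t+\bar\alpha tD^2\mu(X)/2\qquad(0<t\le1).$$

So the gap tends to zero along a subsequence. If $u_k\rightharpoonup u^*$ along a further subsequence, then for all $v\in U$,

$$\mathcal R(u^*)\le\liminf\mathcal R(u_k)\le\limsup\mathcal R(u_k)\le\mathcal R(v)+(\nabla\mathcal F(u^*),v-u^*).$$

Hence $u^*$ is stationary. Taking $v=u^*$ shows that $B(u_k)\to0$ along this subsequence. Under Assumption 2, Lemma 2(ii) makes $u^*$ a strong cluster point, and (ii) applies. ∎

### 3.4 Independence of the Tikhonov parameter and the mesh

Estimates based on strong convexity give iteration bounds that blow up as $\sigma\to0$. We now show that the actual iteration count stays bounded.

Let Assumption 1 hold with $\sigma=0$, let $\mathcal F$ be convex on $U$, and let a minimizer $u^*$ satisfy N1 with $\sigma=\rho=0$. For $\sigma\in[0,1]$, let $(\mathrm O_{\sigma,0})$ be the problem of minimizing $\Psi+\frac\sigma2\|\cdot\|^2$.

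If, in addition, $X\subset\mathbb R^n$, $V=L^\infty(X)$, and $p^*$ is Lipschitz continuous, we also consider $(\mathrm O_{\sigma,h})$ for $h\in(0,1]$. This is the restriction of $(\mathrm O_{\sigma,0})$ to controls that are constant on each cell of a finite partition of $X$. The cells have positive measure and diameter at most $h$.

**Theorem 3.** Apply Algorithm 1 to $(\mathrm O_{\sigma,h})$, with $\alpha_{\inf}=0$ and either S1 or S2. There is $C'$, independent of $\sigma$, $h$, and $u_0$, with the following property. For every $\varepsilon\in(0,\frac12]$ with $\varepsilon\ge C'h^2$, the objective error is at most $\varepsilon$ for all $k\ge C'\log(1/\varepsilon)$.

*Proof.* In this proof, $C$ may depend on the original problem but not on $\sigma$ or $h$. The symbols $B,\mathcal E,\omega$ refer to the original problem. Let $\Pi$ denote cellwise averaging, or the identity if $h=0$. Problem $(\mathrm O_{\sigma,h})$ has the form (O), with gradient $\Pi\nabla\mathcal F$. It satisfies Assumption 1 with the same $K$, and it satisfies N2 by convexity. We verify N1 at a minimizer $\bar u$.

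Suppose that $h>0$, and let $L$ be the Lipschitz constant of $p^*$. If $\omega(x)>Lh$, then $-p^*$ lies in the interior of $\partial g(u^*(x))$ throughout the cell of $x$. So $u^*$ is constant on that cell. It follows that $\|\Pi u^*-u^*\|_{L^1}\le D\mu(\{\omega\le Lh\})\le Ch$. Jensen's inequality gives

$$B(\Pi u^*)\le(p^*-\Pi p^*,\Pi u^*-u^*)\le Ch^2.$$

By (3), we obtain $\mathcal E(\Pi u^*)\le Ch^2$. This is also true for $h=0$.

Next, $\|\bar u-u^*\|_{L^1}\le Ct+B(\bar u)/t$ for all $t>0$, by N1 and (7). Using the optimality of $\bar u$ and $\|\Pi u^*\|\le\|u^*\|$, we find

$$B(\bar u)\le\mathcal E(\bar u)\le Ch^2+\tfrac\sigma2(\|u^*\|^2-\|\bar u\|^2)\le Ch^2+C\sigma\sqrt{B(\bar u)}.$$

Thus $B(\bar u)\le C(\sigma+h)^2$. By Lemma 2(ii), the function $r=\Pi\nabla\mathcal F(\bar u)-p^*$ satisfies $\|r\|_V\le C(\sigma+h)$.

Wherever $\omega>|r|+\sigma|u^*|$, the pointwise optimality condition forces $\bar u=u^*$. Consequently, the margin of $\bar u$ satisfies $\bar\omega\ge\omega-|r|-C\sigma$, and

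$$\{\bar\omega\le|\varphi|\}\subset\{\omega\le3|\varphi|\}\cup\{\omega\le3|r|\}\cup\{\omega\le3C\sigma\}.$$

So $\bar u$ satisfies N1 with $\rho=h$ and a uniform constant. The initial errors are uniformly bounded, and Theorem 1 completes the proof. ∎

## 4 Application to PDE-constrained optimization

### 4.1 Elliptic and parabolic model problems

Let $\Omega\subset\mathbb R^n$, $n\le3$, be a bounded Lipschitz domain. Let $\kappa>0$, and let $f\in C^2(\mathbb R)$ be nondecreasing. We consider two cases:

- **(E)** $X=\Omega$ and $A=-\kappa\Delta$.
- **(P)** $X=(0,T)\times\Omega$ and $A=\partial_t-\kappa\Delta$, with an initial state in $L^\infty(\Omega)$.

The state $y_u$ solves $Ay+f(y)=u$ with homogeneous Dirichlet conditions. We take $g$ from (1) and $\mathcal F(u)=\frac12\|y_u-y_d\|^2$, where $y_d\in L^\infty(X)$. The examples in [1] use $f(y)=e^y$ in (E) and $f(y)=y^3$ in (P). From now on, constants may depend on the data and on $u^*$.

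We use the following standard facts; see [19]. The gradient $\nabla\mathcal F(u)$ is the solution $p_u$ of $A^*p+f'(y_u)p=y_u-y_d$, with homogeneous boundary and terminal data. Both $y_u$ and $p_u$ are bounded in $L^\infty(X)$, uniformly on $U$. If $0\le a\in L^\infty(X)$ and $\psi$ solves $A\psi+a\psi=v$ or $A^*\psi+a\psi=v$ with homogeneous data, then

$$\|\psi\|_{H^1(X)}\le C\|v\|,\qquad\|\psi\|_{L^\infty}\le C\|v\|_{L^3}. \tag{15}$$

Here $C$ depends on $a$ only through $\|a\|_{L^\infty}$. In case (E), one may replace $L^3$ by $L^2$.

**Lemma 6.** Assumption 1 holds with $V=H^1(X)$, and in case (E) also with $V=L^\infty(X)$. The gradient is weak-to-strong sequentially continuous on $U$. Moreover, put $y^*=y_{u^*}$, $w=u-u^*$, and $z=y_u-y^*$. As $\|w\|\to0$ with $u\in U$,

$$\mathcal E(u)=B(u)+\tfrac12(q(u),w)+o(\|z\|^2),\qquad (q(u),w)=\int_X(1-p^*f''(y^*))z^2+o(\|z\|^2). \tag{16}$$

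*Proof.* For $u,v\in U$, the difference $z=y_u-y_v$ solves $Az+az=u-v$, with a uniformly bounded $a\ge0$. Duality and (15) give $\|z\|\le C|u-v|_*$. The difference $p_u-p_v$ solves an adjoint equation whose right-hand side is bounded by $C|z|$. Hence $\|p_u-p_v\|_V\le C\|z\|$, which proves A3. Weak-to-strong continuity follows from the compact embedding $H^1(X)\subset H$.

Now take $v=u^*$. By (15), both $z$ and $q(u)$ tend to zero in $L^\infty$. Testing the two adjoint equations with $z$ gives

$$(y^*-y_d,z)=(p^*,w)-\big(p^*,f(y_u)-f(y^*)-f'(y^*)z\big),$$

$$(y_u-y_d,z)=(p_u,w)-\big(p_u,f(y_u)-f(y^*)-f'(y_u)z\big).$$

Up to $o(\|z\|^2)$, the last scalar products in these two lines equal $\frac12\int p^*f''(y^*)z^2$ and its negative, respectively. The mean of the left-hand sides is $\mathcal F(u)-\mathcal F(u^*)$, and their difference is $\|z\|^2$. This proves (16). ∎

### 4.2 Linear convergence without a Tikhonov term

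Let $\sigma=0$. We impose two conditions on a stationary point $u^*$.

- **H1 (transversal switching):** For some $\varepsilon_0>0$, the set $\{\omega<\varepsilon_0\}$ is covered, up to a null set, by finitely many disjoint open axis-parallel boxes $Q_i\subset X$. On each $\overline{Q_i}$, the function $p^*$ is $C^1$ and one of its partial derivatives has no zero.
- **H2 (quadratic growth in the state):** $\mathcal E(u)\ge c\|y_u-y^*\|^2$ for all $u\in U$ close to $u^*$ in $H$.

For example, H1 holds if $\lambda>0$, $p^*\in C(\overline X)$, and $p^*$ is $C^1$ with nonzero gradient near $\{|p^*|=\lambda\}$. In case (P), the gradient includes the time derivative. Condition H2 is the type of growth provided by the second-order sufficient conditions of Casas [6]. In case (E), it also follows from quadratic growth in $L^1$.

Examples are easy to construct. Choose $p^*\in C_c^\infty(X)$ and $0<\lambda<\max|p^*|$ such that $\pm\lambda$ are regular values. These determine $u^*$ and $y^*$, and the adjoint equation defines $y_d$. If $p^*$ and $\lambda$ are scaled by a small common factor, then (16) gives H2.

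To verify N2, we use the functional

$$J(q):=\sup_{v\in U}\{(q,u^*-v)-B(v)\}.$$

Its second-order behaviour is given by the surface term known from no-gap optimality conditions [7]. We need a version that is uniform in $H^1$.

**Lemma 7.** Let H1 hold and let $V=H^1(X)$. Then N1 holds with $\sigma=\rho=0$. Moreover, for each $\nu>0$,

$$J(\nu q)=\nu^2J(q)+o(\|q\|_V^2)\qquad\text{as }\|q\|_V\to0.$$

*Proof.* See Appendix A.2. ∎

**Theorem 4.** Consider (E) or (P) with $\sigma=0$, and let $u^*$ satisfy H1 and H2. Then Assumption 2 holds with $V=H^1(X)$ and $\rho=0$.

Consequently, let $\alpha_{\inf}=0$ and let S1 or S2 hold. If $u^*$ is a strong cluster point of the iterates, or if $u_0$ is sufficiently close to $u^*$, then there are $C>0$ and $\theta\in(0,1)$ such that

$$|\Psi(u_k)-\Psi(u^*)|+\|y_{u_k}-y^*\|^2+\|u_k-u^*\|^4\le C\theta^k.$$

*Proof.* Lemma 7 gives N1. Lemma 2, whose proof does not use N2, shows that $\|w\|\to0$ as $B(u)\to0$. It also gives $\|z\|^2+\|q\|_V^2\le CB(u)$, where $q=q(u)$. By (16) and H2,

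$$B(u)\le\mathcal E(u)+C\|z\|^2\le C\mathcal E(u)$$

when $B(u)$ is small. Thus $\mathcal E(u)\ge\gamma_0B(u)$ for some $\gamma_0\in(0,1)$.

Put $t=1-\gamma_0$. By Lemma 7 and the choice $v=u$ in the definition of $J(q/t)$,

$$J(q)=t^2J(q/t)+o(B(u))\ge-t(q,w)-t^2B(u)+o(B(u)).$$

By (8), we have $\operatorname{gap}(u)=B(u)+(q,w)+J(q)$. Using (16), we obtain

$$\begin{aligned}\operatorname{gap}(u)&\ge(1-t^2)B(u)+(1-t)(q,w)+o(B(u))\\&=\gamma_0\big(2\mathcal E(u)-\gamma_0B(u)\big)+o(B(u))\ \ge\ \tfrac{\gamma_0}2\mathcal E(u)\end{aligned}$$

for small $B(u)$. This proves N2. The convergence statement follows from Theorems 1 and 2. ∎

### 4.3 The effect of the safeguard

**Theorem 5.** Consider (E) or (P) with $\sigma=0$. Let $u^*$ satisfy H1 and H2, and suppose that $\omega$ has a zero in one of the boxes $Q_i$. Run Algorithm 1 with $\alpha_{\inf}>0$, arbitrary trial values, and $u_0\in U\cap H^1(X)$. If $u^*$ is a strong cluster point of the iterates, or if $u_0$ is sufficiently close to $u^*$ in $H$, then

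$$c\,\alpha_{\inf}^2\le\liminf_{k\to\infty}k^2\mathcal E_k\le\limsup_{k\to\infty}k^2\mathcal E_k<\infty,$$

where $c>0$ depends only on the problem and on $u^*$.

*Proof.* As in the proof of Theorem 2(ii), some iteration is at an admissible level. From then on, apply Lemma 4(ii) with $M=W_k$ and $\Lambda=\max\{C_2,\bar\alpha/\sqrt M\}$. This gives $W_{k+m+1}\le W_k-c'W_k^{3/2}$ for some $c'>0$. So $W_k^{-1/2}$ increases by at least $c'/2$ every $m+1$ iterations. Hence $\mathcal E_k=O(k^{-2})$, and $\|q_k\|_{H^1}=O(k^{-1})$ by Lemma 2(ii).

For the lower bound, write $x=(x_1,x')$, where $\partial_1p^*\ne0$ at the given zero of $\omega$. Near that point, the zero set of $\omega$ is a graph $x_1=\zeta(x')$ over a ball $Q'$. For small $\varepsilon$, consider the layer

$$\Sigma_\varepsilon=\{x'\in Q',\ |x_1-\zeta(x')|<2\varepsilon\}.$$

In it, $\omega\ge c|x_1-\zeta(x')|$ and $|\partial_1p^*|\le C$. Moreover, $u^*$ is constant on each side of the graph, with a jump of size $d_0>0$. For almost every $x'$ and $t\in(\varepsilon,2\varepsilon)$,

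$$d_0\le\sum_\pm|(u_k-u^*)(\zeta\pm t,x')|+\int_{\zeta-2\varepsilon}^{\zeta+2\varepsilon}|\partial_1u_k|\,dx_1 .$$

Averaging over $t$, integrating over $x'$, and using (7), we get

$$d_0|Q'|\le C\varepsilon^{-2}B(u_k)+\int_{\Sigma_\varepsilon}|\partial_1u_k|. \tag{17}$$

The scalar proximal map is $1$-Lipschitz and independent of $x$. Hence all iterates belong to $H^1(X)$, and

$$|\partial_1u_k|\le|\partial_1u_0|+\alpha_{\inf}^{-1}\sum_{i<k}\big(|\partial_1p^*|+|\partial_1q_i|\big).$$

By the Cauchy–Schwarz inequality, the integral in (17) is at most $C\varepsilon k/\alpha_{\inf}+O(\sqrt\varepsilon\log k)$. Take $\varepsilon=c''\alpha_{\inf}/k$ with a small constant $c''$. For large $k$, the integral is then at most $d_0|Q'|/2$. Therefore $\mathcal E_k\ge\gamma B(u_k)\ge c\,\alpha_{\inf}^2k^{-2}$. ∎

## Conclusion

Nonmonotone FBS converges R-linearly at nondegenerate bang-bang and bang-off-bang solutions, although quadratic growth in $L^2$ fails there. The step lengths must be allowed to tend to infinity. With a safeguard $\alpha_{\inf}>0$, the linear estimate remains valid down to accuracy $\alpha_{\inf}^2$, but the asymptotic order is $k^{-2}$. Our results do not cover solutions with singular arcs, the rules BB2a, BB2b, and ABBb of [1], or the weaker acceptance test used there.

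## Appendix A

### A.1 Proof of Theorem 1 under S2

Write $G_k=\|\mathcal G_{\alpha_k}(u_k)\|$ and $\Gamma=\sqrt{sM}$. We show that the product $\alpha_kG_k$ decreases geometrically while the level does not drop.

**Lemma 8.** Let S2 hold. There is a constant $\Lambda\ge\eta C_2$ such that the following holds whenever iteration $k-1$ is at an admissible level $M$ with $s\ge\alpha_{\inf}$.

(i) $G_k\le C(G_{k-1}+\Gamma)$.

(ii) If $\alpha_{k-1}>\Lambda s$ and $\mathcal E_k>M/2$, then $\Gamma\le CG_{k-1}$.

(iii) If, in addition, $\alpha_k>\Lambda s$, then $G_k\le2G_{k-1}$ and $\alpha_kG_k\le\frac35\alpha_{k-1}G_{k-1}$.

*Proof.* Let $\alpha,d,e,r$ be as in the proof of Lemma 5, and put $G=G_{k-1}=\alpha\|d\|$. Define

$$Y=\{u_k\ne u^*\}\cup\{\omega\le2|q_k|\},\qquad\tilde r=r1_Y.$$

For $t\ge1$, the set $Z=\{\omega\le\max(2|q_{k-1}|,2|q_k|,t|r|)\}$ satisfies $\mu_V(Z)\le Cts$. On $Y\setminus Z$, Lemma 1 gives $\alpha|d|\ge\omega/2\ge t|r|/2$. Thus

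$$\|\tilde r\|^2\le Cts|d|_*^2+4t^{-2}G^2.$$

We use this in two ways: with $t=1$ and $|d|_*^2\le CM$, and with the parameter $t^{9/2}$ in Lemma 3(ii). This gives

$$\|\tilde r\|\le C(G+\Gamma),\qquad\|\tilde r\|\le Ct^3\frac s\alpha G+\frac Ct(G+\Gamma). \tag{18}$$

The function $\xi=(r-\alpha d)1_Y$ belongs to $\nabla\mathcal F(u_k)+\partial\mathcal R(u_k)$. On $Y$, this follows from (8). Outside $Y$, it holds because $u_k=u^*$ and $|q_k|<\omega$. Note that $\|\xi\|\le G+\|\tilde r\|$.

(i) We have $u_k=\operatorname{Prox}_{\mathcal R/\alpha_k}(u_k+(\xi-\nabla\mathcal F(u_k))/\alpha_k)$. Nonexpansiveness gives $G_k\le\|\xi\|$, and (18) proves the claim.

(ii) By convexity, $\ell_{u_k}(v)\le(\xi,u_k-v)$. Hence N2 and Lemma 3(i) give

$$\gamma M/2\le\operatorname{gap}(u_k)\le C\|\xi\|\sqrt{M/s}.$$

Therefore $\Gamma\le C(G+\|\tilde r\|)$. Insert this into the second estimate of (18). Choosing first $t$ and then $\Lambda$ large, we obtain $\|\tilde r\|\le G/10$, and hence $\Gamma\le CG$.

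(iii) By Lemma 1, the function $e$ vanishes outside $Y$. So (11) implies $\|e\|^2\le(e,d-\tilde r/\alpha)$. For $\chi=\|e\|/\|d\|$, it follows that

$$\chi\le1.1,\qquad\alpha_k^{\mathrm{BB1b}}\le\alpha(1-\chi^2+\chi/10).$$

Since $\alpha_k>\max\{\eta C_2s,\alpha_{\inf}\}$, Lemma 4(i) and S2 give

$$\alpha_k/\alpha\le\max\{\tfrac12,1-\chi^2+\chi/10\}\le1.01.$$

The norm $\|\mathcal G_\beta(u)\|$ is nondecreasing in $\beta$, and $\|\mathcal G_\beta(u)\|/\beta$ is nonincreasing; see [3, Theorem 10.9] and [1, Lemma 1]. As $\|\mathcal G_\alpha(u_k)\|=\chi G$, we get $G_k\le1.01\chi G\le2G$. Finally, $\chi-\chi^3\le0.39$, so

$$\frac{\alpha_kG_k}{\alpha G}\le1.01\max\{\chi/2,\ \chi-\chi^3+\chi^2/10\}\le1.01\cdot0.55<\tfrac35.\qquad∎$$

We now prove Theorem 1 under S2. Take $\Lambda$ from Lemma 8. Set $\theta=1-c_1/\Lambda$, $M_i=\theta^iM_0$, $s_i=s(M_i)$, $\Gamma_i=\sqrt{s_iM_i}$, and

$$P_k^i=(\alpha_k+\alpha_{k-1}+s_i)(G_k+\Gamma_i).$$

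Let $k_0=\bar k+1$. Suppose that $M_i\ge\varepsilon$ and that iteration $k_i-1$ is at level $M_i$. For $k>k_i$, Lemma 5 with $j=k-2$, Lemma 4(i), and S2 give $\alpha_k\le C(\alpha_{k-1}+\alpha_{k-2}+s_i)$. With Lemma 8(i), this shows that

$$P_k^i\le CP_{k-1}^i\qquad(k>k_i). \tag{19}$$

Let $l\ge k_i$ be the first index with $\alpha_l\le\Lambda s_i$ or $\mathcal E_{l+1}\le\theta M_i$. For $k_i<k<l$, Lemma 8(iii) applies at $k$, and Lemma 8(ii) applies at $k+1$. Therefore

$$P_k^i\le C\alpha_{k-1}G_{k-1}\le C(3/5)^{k-k_i}P_{k_i}^i\qquad(k_i<k<l). \tag{20}$$

Since $P_k^i\ge s_i\Gamma_i>0$, the index $l$ is finite. Put $k_{i+1}=l+m+2$. By Lemma 4(ii), iteration $k_{i+1}-1$ is at level $M_{i+1}$. Combining (20) with at most $m+3$ applications of (19), we obtain

$$P_{k_{i+1}}^{i+1}\le P_{k_{i+1}}^i\le C_4(3/5)^{k_{i+1}-k_i}P_{k_i}^i.$$

Consequently,

$$\theta^{2i}s_0\Gamma_0\le s_i\Gamma_i\le P_{k_i}^i\le C_4^{\,i}(3/5)^{k_i-k_0}P_{k_0}^0.$$

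By (4) and Lemma 3(i), we have $G_{k_0}^2\le C\bar\alpha M_0$. Thus $P_{k_0}^0\le C(1+\bar\alpha/s_0)^{3/2}s_0\Gamma_0$. Taking logarithms gives

$$k_i-k_0\le C\big(1+i+\log(1+\bar\alpha/s_0)\big).$$

The first $i$ with $M_i<\varepsilon$ yields (12). ∎

### A.2 Proof of Lemma 7

Since $X$ has dimension at most four, $H^1(X)\subset L^4(X)$. On a box $Q_i$, write $x=(x_1,x')$, where $\partial_1p^*$ has no zero. A function $\varphi\in V$ is absolutely continuous on almost every segment $x'=\text{const}$. Let $\varphi^\sharp(x')$ be the maximum of $|\varphi|$ on that segment. Applying the fundamental theorem of calculus to $|\varphi|^3$ and $\varphi^2$ gives

$$\|\varphi^\sharp\|_{L^3}^3\le C\int_{Q_i}(|\varphi|^3+\varphi^2|\partial_1\varphi|)\le C\|\varphi\|_V^3,\qquad\|\varphi^\sharp\|_{L^2}^2\le C\|\varphi\|\,\|\varphi\|_V. \tag{21}$$

On each segment, the set $\{\omega\le t\}$ has length at most $Ct$. Hence, for $q,\varphi\in V$,

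$$\int_{Q_i\cap\{\omega\le|q|\}}\varphi^2\le C\int q^\sharp(\varphi^\sharp)^2\,dx'\le C\|q\|_V\|\varphi\|_V^2.$$

Outside the boxes, $\omega\ge\varepsilon_0$. The corresponding integral there is at most $\varepsilon_0^{-1}\int|q|\varphi^2\le C\|q\|_V\|\varphi\|_V^2$. This proves N1.

For the second claim, write $J(q)=\int_Xj(x,q(x))$, where

$$j(x,\tau)=\max_t\{\tau(u^*(x)-t)-b(x,t)\}.$$

The function $j(x,\cdot)$ is nonnegative and $D$-Lipschitz, and it vanishes on $[-\omega(x),\omega(x)]$. Outside the boxes, we therefore have $j(x,q)\le D\varepsilon_0^{-2}|q|^3$, which contributes $O(\|q\|_V^3)$. On almost every segment in a box,

$$\int|j(x,q)-j(x,\tilde q)|\,dx_1\le C(q-\tilde q)^\sharp(q^\sharp+\tilde q^\sharp). \tag{22}$$

Fix $\varphi\in V$ and a closed segment on which it is continuous. On this segment, $\omega$ has at most two zeros. Let $x_0$ be one of them, and let $d_0$ be the length of the interval $(\partial g)^{-1}(-p^*(x_0))$. For $x\ne x_0$ near $x_0$ and small $|\tau|$, put $\psi=p^*(x_0)-p^*(x)$. Then $j(x,\tau)=d_0|\psi-\tau|$ if $\psi$ lies between $0$ and $\tau$, and $j(x,\tau)=0$ otherwise.

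Rescale $x-x_0$ by $\varepsilon$. As $\varepsilon\downarrow0$, the contribution of $x_0$ to $\varepsilon^{-2}\int j(x,\varepsilon\varphi)\,dx_1$ converges to

$$\frac{d_0\,\varphi(x_0)^2}{2|\partial_1p^*(x_0)|}.$$

If $x_0$ is an endpoint of the segment, the limit is either this number or zero. Away from the zeros, the integrand vanishes for small $\varepsilon$. By (22) with $\tilde q=0$, dominated convergence applies in $x'$. So the limit $I(\varphi)=\lim_{\varepsilon\downarrow0}\varepsilon^{-2}J(\varepsilon\varphi)$ exists and is finite.

Finally, let $q_n=\varepsilon_n\varphi_n$ with $\varepsilon_n\downarrow0$ and $\|\varphi_n\|_V=1$. Along a subsequence, $\varphi_n\to\varphi$ weakly in $V$ and strongly in $H$. By (21), we have $(\varphi_n-\varphi)^\sharp\to0$ in $L^2$ on each box. Then (22) shows that $\varepsilon_n^{-2}J(\nu q_n)\to\nu^2I(\varphi)$ for every $\nu>0$. Thus $\varepsilon_n^{-2}(J(\nu q_n)-\nu^2J(q_n))\to0$ along this subsequence. Since the original sequence was arbitrary, the claim follows. ∎
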